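\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\eps}{\epsilon}
\newcommand{\Sl}{\mathbf{S}_\ell}
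\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ones}{ones}
\DeclareMathOperator{\anc}{path}
\DeclareMathOperator{\loo}{loo}
\DeclareMathOperator{\tr}{tr}

\title{Pseudo-Labeling with Halfspaces under Massart Noise:\\
Generalization from a Near-Linear Number of Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many examples a polynomial-time algorithm needs in order to learn a $d$-dimensional halfspace whose labels are corrupted by Massart noise of rate at most $\et$. Our algorithm alternates between exploration, where a halfspace found by linear programming pseudo-labels one example, and pruning, where an example whose label has had too much influence is set aside. Labels are read only through noisy increments of a reweighted least-squares fit, which allows one sample to serve for all iterations. We prove that $\widetilde O(d/\eps^2)$ examples suffice for misclassification error $\et+\eps$, and that $\widetilde O(d(\et+\eps)/\eps^2)$ suffice when $\et$ is known. The marginal distribution is arbitrary, no margin is assumed, and the sample size does not depend on the bit length of the examples. Earlier efficient learners in this generality needed a larger polynomial number of examples, and the rate $d/\eps^2$ was posed as an open problem by Chandrasekaran, Kontonis, Stavropoulos and Tian. The resulting classifier is non-proper.
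\end{abstract}

\section{Introduction}

Learning a halfspace from mislabeled examples is a basic problem for which statistical and computational guarantees are still far apart. In the model of \citet{MN06}, each label is flipped with a probability that may depend on the example but is at most $\et<1/2$. Empirical risk minimization then needs a sample of size nearly linear in the dimension $d$, but no efficient implementation of it is known.

Efficient algorithms were first found for a constant flipping probability \citep{Byl94,BFKV98}. For Massart noise, \citet{DGT19} reached error $\et+\eps$ with a list of halfspaces and $\poly(d,b,1/\eps)$ examples, where $b$ is the bit length of an example, and \citet{CKMY20} did so with a single halfspace. Statistical query and cryptographic lower bounds indicate that $\et$ cannot in general be replaced by the optimal error $\et^*$ in polynomial time \citep{DK22,NT22,DKMR22}. Work on the sample size has since followed two directions. The first removes the dependence on $b$ by means of Forster transforms and uses $\poly(d,1/\eps)$ examples \citep{DKT21,DTK23}. The second assumes a margin $\gamma$ and obtains the much sharper bound $\widetilde O(1/(\gamma^2\eps^2))$ \citep{DZ24,CKST24}; the recent extension to drifting targets also requires a margin \citep{MCDD26}. \citet{CKST24} ask for an efficient algorithm that needs no margin and uses about $d/\eps^2$ examples. To our knowledge this question has remained open.

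Our starting point is the self-training algorithm of \citet{HALD21}, which builds a list of halfspaces by exploration and pruning. Their main theorem (Theorem~4.2 there) bounds its error by $\et^*$ plus an optimization error plus the mass of an uncovered region. It gives no sample size at which these remainders become small, and its proof assumes that every margin threshold is close to the radius of the remaining data. Any finite-sample analysis of such a scheme meets the following difficulty. Examples are removed according to the labels, so the noise on the examples that remain need no longer satisfy the Massart condition. Drawing a new sample at each iteration avoids the problem, but multiplies the sample size by the number of iterations.

In this paper, we give an exploration and pruning algorithm that keeps the noise under control on a single sample. Our contribution has two parts. $(a)$ From $\ell$ examples and any $\nu\in[\et,1/2]$, we obtain in polynomial time a classifier whose error is, with high probability, at most
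\[
\et+\widetilde O\left(\sqrt{\frac{\nu d}{\ell}}+\frac d\ell\right)
\]
for every marginal distribution (Theorem~\ref{thm:main}). The choice $\nu=1/2$ requires no knowledge of the noise and answers the question above. The leading term equals $\et^*$ when the flipping probability is constant; in view of the lower bounds, we do not claim $\et^*$ in general. $(b)$ With the same order of sample size, the classifier can be made deterministic and, up to $\eps$, no worse than any given baseline (Theorem~\ref{thm:safe}).

Several ingredients come from earlier work. The exploration program uses the leaky ReLU loss, as in \citet{Byl94} and \citet{DGT19}. Rescaling examples to bound their leverage is the approach of \citet{DKT21}, and \citet{CLMMPS15} showed that few rows of a matrix need to be rescaled for this purpose. Our graded leverage thresholds are modeled on the density thresholds of \citet{IKR81}. From differential privacy we take the binary tree mechanism \citep{DNPR10,CSS11}, per-example budgets \citep{FZ21}, and the principle that privacy permits the reuse of data \citep{DFHPRR15,BNSSSU16}. The passage from leave-one-out error to a high-probability bound follows \citet{ACSZ23}. The new step is to show that bounded leverage can be maintained under arbitrary deletions while the total influence of each label on the least-squares fits stays within logarithmic factors of the leverage bound for a single fit (Lemmas~\ref{lem:charge}, \ref{lem:round} and~\ref{lem:budget}).

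Section~\ref{sec2} sets up the problem and analyzes one exploration step. Section~\ref{sec3} describes the algorithm, and Section~\ref{sec4} proves the guarantees. Section~\ref{sec5} compares them with earlier bounds, and Section~\ref{sec6} concludes.

\section{Framework and Notations}
\label{sec2}

The input space $\mathcal X$ consists of the points of $\mathbb Q^d$ of bit length at most $b$. The parameter $b$ will affect only the running time. The target is an unknown halfspace $f(\x)=\sign(\langle\w_f,\x\rangle+w_0)$, not necessarily centered, with $\sign(0)=+1$.

\begin{definition}[Massart noise]\label{def:massart}
Let $\Dist_\x$ be any distribution on $\mathcal X$, let $0\le\et<1/2$, and let $\eta:\mathcal X\to[0,\et]$ be an unknown function. A draw from $\Dist=\mathcal O(f,\Dist_\x,\eta)$ is a pair $(\x,y)$ with $\x\sim\Dist_\x$, where $y=-f(\x)$ with probability $\eta(\x)$ and $y=f(\x)$ otherwise.
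\end{definition}

This is the standard pointwise condition, under which the algorithms and lower bounds for Massart halfspaces cited above are stated. The definition in \citet{HALD21} differs in that $\et$ bounds only the mean of $\eta$ and the class of $f$ is left unspecified. Throughout, $\log$ is the natural logarithm, and $\widetilde O$ hides polylogarithmic factors in the dimension, sample size, accuracy and confidence.

\subsection{Learning objective}

We are given $\Sl=(\x_i,y_i)_{1\le i\le\ell}$ drawn i.i.d.\ from $\Dist$, with $\ell\ge2$, a confidence parameter $\delta\in(0,1/2)$, and a rational $\nu\in[\et,1/2]$. We seek a classifier $g$, computable in polynomial time, with small error $\err(g)=\Prob_{(\x,y)\sim\Dist}[g(\x)\ne y]$. If $g$ is randomized, this probability includes its coins. We set
\[
K=\lceil\log_2\ell\rceil,\qquad L=\lceil\log(30\ell^4/\delta)\rceil,\qquad \bar d=d+1.
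\]

Most of the analysis concerns $n$ fixed points $\x_1,\dots,\x_n$, with $2\le n\le\ell$. Let $\bar\x_j\in\mathbb Z^{\bar d}$ be $(\x_j,1)$ multiplied by the least common denominator of its entries, and put
\[
f_j=f(\x_j),\qquad B=\max_j\|\bar\x_j\|_\infty,\qquad R=(\bar dB)^{\bar d},\qquad \lambda=\frac1{\bar dR^2n^3}.
\]
Every $\w$ in the box $W=[-R,R]^{\bar d}$ satisfies $\lambda\|\w\|_2^2\le n^{-3}$.

\begin{claim}\label{cl:sep}
There is $\w^*\in W$, depending only on the points and on $f$, such that $f_j\langle\w^*,\bar\x_j\rangle\ge1$ for all $j$.
\end{claim}
\begin{proof}
Increasing $w_0$ slightly makes the separation of the $n$ points strict. After scaling, this shows that the polyhedron $\{\w: f_j\langle\w,\bar\x_j\rangle\ge1\text{ for all }j\}$ is not empty. A minimal face of it is the solution set of a subsystem of these constraints taken with equality. By Cramer's rule, it contains a point whose coordinates have absolute value at most $\bar d!\,B^{\bar d}\le R$.
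\end{proof}

\subsection{Problem resolution}

Multiplying a point by a positive weight does not change its side of a hyperplane through the origin. For weights $\ba\in[0,1]^n$ and labels $\y\in\{-1,0,1\}^n$, where $0$ marks an unlabeled point, define
\[
\bu_j=a_j\bar\x_j,\qquad H=\lambda I+\sum_j\bu_j\bu_j^\top,\qquad
\omega_j=\bu_j^\top H^{-1}\bu_j,\qquad \bth=H^{-1}\sum_jy_j\bu_j.
\]
Thus $\omega_j$ is the \emph{leverage} of point $j$ and $\bth$ is the regularized least-squares fit. We write $H(\ba)$, $\omega_j(\ba)$ and $\bth(\ba)$ when the weights need to be named. Since $\sum_j\omega_j=\bar d-\lambda\tr H^{-1}$, and lowering weights lowers $H$ in the semidefinite order, we have the following property.
\begin{itemize}
\item[(M)] The total leverage is at most $\bar d$. When some weights are lowered, the total leverage does not increase, and the leverage of a point whose weight is unchanged does not decrease.
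\end{itemize}

For $\w\in W$, let $\z(\w)$ be the vector of weighted margins $z_j(\w)=\langle\w,\bu_j\rangle$, and let $\z^*=\z(\w^*)$. For $\ba\ne0$, the \emph{effective noise} is
\[
F=\sum_jq_j\one_{y_j\ne f_j},\qquad\text{where }q_j=\frac{|z_j^*|}{\|\z^*\|_1}.
\]
Small leverage forces this average to be spread over many points.

\begin{claim}\label{cl:spread}
If all $\omega_j\le2\tau$ and some weight equals $1$, then all $q_j\le4\tau$.
\end{claim}
\begin{proof}
A point of weight $1$ gives $\|\z^*\|_2^2\ge1\ge\lambda\|\w^*\|_2^2$. By the Cauchy--Schwarz inequality,
\[
\|\z^*\|_\infty^2\le2\tau\,\w^{*\top}H\w^*\le4\tau\|\z^*\|_2^2\le4\tau\|\z^*\|_\infty\|\z^*\|_1.\qedhere
\]
\end{proof}

The procedure $\textsc{Explore}(\ba,\widehat\bth)$ receives the weights and an estimate $\widehat\bth$ of $\bth$, but no labels. By linear programming, it finds the largest $\beta\in\{0,\frac1n,\dots,1\}$ for which some $\w\in W$ satisfies
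\begin{equation}\label{eq:lp}
\sum_j\langle\widehat\bth,\bu_j\rangle z_j(\w)-\beta\|\z(\w)\|_1\ge\frac1n,
\end{equation}
together with such a $\w$. It then draws an index $i$ with probability $|z_i(\w)|/\|\z(\w)\|_1$ and returns $i$ with the pseudo-label $\widetilde y_i=\sign\langle\w,\bar\x_i\rangle$. If no $\beta$ is feasible, it sets $\beta=0$ and returns the first index of positive weight with a uniformly random sign.

\begin{lemma}\label{lem:explore}
Let $\y\in\{-1,1\}^n$ and $\eps\ge3/n$. Suppose that some weight equals $1$ and that $|\langle\widehat\bth-\bth,\bu_j\rangle|\le\eps$ for all $j$. Then $\Prob[\widetilde y_i\ne y_i]\le F+2\eps$, where the probability is over the draw made by \textsc{Explore}.
\end{lemma}
\begin{proof}
Let $U$ be the matrix with rows $\bu_j^\top$. Since $UH^{-1}U^\top\preceq I$, we have $\lambda\|\bth\|_2^2\le\bth^\top H\bth\le\|\y\|_2^2=n$. Hence $\lambda|\langle\w,\bth\rangle|\le1/n$ for $\w\in W$. Moreover,
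$\langle\y,\z(\w)\rangle=\w^\top H\bth=\lambda\langle\w,\bth\rangle+\sum_j\langle\bth,\bu_j\rangle z_j(\w)$. It follows that
\begin{equation}\label{eq:transfer}
\Big|\langle\y,\z(\w)\rangle-\sum_j\langle\widehat\bth,\bu_j\rangle z_j(\w)\Big|\le\eps\|\z(\w)\|_1+\frac1n\qquad\text{for all }\w\in W.
\end{equation}
A solution of \eqref{eq:lp} therefore has $\langle\y,\z(\w)\rangle\ge(\beta-\eps)\|\z(\w)\|_1$, that is, $\E[y_i\widetilde y_i]\ge\beta-\eps$. So $\Prob[\widetilde y_i\ne y_i]\le(1-\beta+\eps)/2$. This bound also holds when no $\beta$ is feasible.

Next, $\langle\y,\z^*\rangle=(1-2F)\|\z^*\|_1$ and $\|\z^*\|_1\ge1$. By \eqref{eq:transfer}, $\w^*$ satisfies \eqref{eq:lp} for every grid value that is at most $1-2F-\eps-2/n$. The selected value thus obeys $\beta\ge1-2F-\eps-3/n\ge1-2F-2\eps$; if there is no such grid value, the same inequality follows from $\beta\ge0$. Substituting it in the previous bound gives the result.
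\end{proof}

The fit $\bth$ must be updated as points are removed. For weights $\ba'\le\ba$, with primes marking the quantities that belong to $\ba'$, we have
\[
\bth'-\bth=\sum_jy_j\bv_j,\qquad\text{where }\bv_j=(H')^{-1}\bu_j'-H^{-1}\bu_j.
\]
We call $c_j(\ba,\ba')=\bv_j^\top H'\bv_j\ge0$ the \emph{charge} of point $j$. It measures the influence of $y_j$ on the increment, and it can be computed without the labels. The next lemma bounds the total charge in terms of the modified points alone, however much $H$ changes.

\begin{lemma}\label{lem:charge}
If $\ba'\le\ba$, then $c_j(\ba,\ba')\le\omega_j+\omega_j'$ for all $j$, and
\[
\sum_jc_j(\ba,\ba')\le2\sum_{j:\,a_j'\ne a_j}\omega_j.
\]
\end{lemma}
\begin{proof}
Write $\bu_j'=\rho_j\bu_j$ with $\rho_j\in[0,1]$, taking $\rho_j=1$ when $a'_j=a_j$. Using $H'\preceq H$,
\[
c_j=\omega_j'-2\rho_j\omega_j+\bu_j^\top H^{-1}H'H^{-1}\bu_j\le(\omega_j'-\omega_j)+2(1-\rho_j)\omega_j.
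\]
This gives the first inequality. The second follows by summation, because $\sum_j(\omega_j'-\omega_j)\le0$ by (M).
\end{proof}

\section{Pseudo-Labeling with Halfspaces}
\label{sec3}

Algorithm~\ref{alg} gives a pseudo-label to each of its $n$ input points, labeled or not. Unlike in self-training, pseudo-labels are never used as training labels. The algorithm works in rounds. A round that starts with $m$ points lacking a pseudo-label is called \emph{round $m$}, and it pseudo-labels exactly $\lceil m/4\rceil$ of them. The set $M$ of round sizes depends only on $n$. As each size is at most $3/4$ of the previous one,
\begin{equation}\label{eq:rounds}
|M|\le\min\{n,4K\},\qquad\sum_{m\in M}m\le4n,\qquad\sum_{m\in M}\sqrt m\le8\sqrt n.
\end{equation}
Round $m$ uses the parameters
\[
\tau_m=\frac{8\bar d}m,\qquad\alpha_m=3000K^3L\tau_m,\qquad\sigma_m^2=\nu+\alpha_m.
\]

Each step $t=0,1,\dots$ of a round removes one point from an active set $A^{(t)}$. The steps are arranged in a tree. For $t\ge1$, the parent $p(t)$ is obtained by changing the lowest $1$ in the binary expansion of $t$ to $0$. We write $\ones(t)$ for the number of ones in this expansion, and $\anc(t)=\{t,p(t),p(p(t)),\dots,0\}$. The weights at step $t$ are derived from those at step $p(t)$, with a slightly larger threshold on the leverage. By convention, $\bth(\ba^{(p(0))})=0$ and $c_j^{(0)}=\omega_j(\ba^{(0)})$. Finally, $[\br]$ denotes the vector $\br$ with each entry rounded to the nearest multiple of $1/(2Kn\bar dB)$.

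\begin{algorithm}[t]
\caption{Pseudo-Labeling with Halfspaces}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} points $\x_1,\dots,\x_n$, labels $\y\in\{-1,0,1\}^n$, parameters $\nu,K,L$.
\STATE Order the points uniformly at random, and run all that follows in this order.
\WHILE{the set $P$ of indices without a pseudo-label is not empty}
\STATE $m\gets|P|$, \ $t\gets0$, \ $A^{(0)}\gets P$.
\REPEAT
\STATE Let $\ba$ be all ones if $t=0$, and $\ba^{(p(t))}$ otherwise. Set $a_j\gets0$ for $j\notin A^{(t)}$.
\WHILE{some $j$ has $\omega_j(\ba)>\tau_m(1+\ones(t)/K)$}
\STATE \emph{Shrink} the first such $j$: \ $a_j\gets(1-\frac1{8K})a_j$.
\ENDWHILE
\STATE $\ba^{(t)}\gets\ba$. If $t\ge1$, set $c_j^{(t)}\gets c_j(\ba^{(p(t))},\ba^{(t)})$ for all $j$.
\IF{some $j\in A^{(t)}$ has $\sum_{s=1}^tc_j^{(s)}>40K^2\tau_m$}
\STATE (\emph{Pruning}) Let $i$ be the first such $j$.
\ELSE
\STATE (\emph{Exploration}) For each $s\in\anc(t)$ not yet released in this round, \emph{release}
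\[
\br^{(s)}=\bth(\ba^{(s)})-\bth(\ba^{(p(s))})+\bm\zeta^{(s)},\qquad\bm\zeta^{(s)}\sim\mathcal N\big(0,\sigma_m^2H(\ba^{(s)})^{-1}\big).
\]
\STATE $\widehat\bth\gets\sum_{s\in\anc(t)}[\br^{(s)}]$, \ $(i,\widetilde y_i)\gets\textsc{Explore}(\ba^{(t)},\widehat\bth)$.
\ENDIF
\STATE $A^{(t+1)}\gets A^{(t)}\setminus\{i\}$, \ $t\gets t+1$.
\UNTIL{$\lceil m/4\rceil$ pseudo-labels have been assigned in this round}
\ENDWHILE
\STATE \textbf{Output:} $\widetilde y_1,\dots,\widetilde y_n$.
\end{algorithmic}
\end{algorithm}

A pruned point receives no pseudo-label in the current round and returns in the next one. Each release uses fresh Gaussian noise, and the releases are the only place where the labels are read. The two lemmas below hold for every outcome of the random draws.

\begin{lemma}\label{lem:round}
Every step $t$ of round $m$ satisfies $t<m/2$. Moreover, $\omega_j(\ba^{(t)})\le2\tau_m$ for all $j$, and some entry of $\ba^{(t)}$ equals $1$.
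\end{lemma}
\begin{proof}
Write $\tau=\tau_m$ and $\tau^{(t)}=\tau(1+\ones(t)/K)$. The shrinking loop terminates because $\omega_j\le a_j^2\|\bar\x_j\|_2^2/\lambda$. For $t<m\le2^K$ we have $\ones(t)\le K$, so it ends with all leverages at most $\tau^{(t)}\le2\tau$.

We first count the weights that change between $p(t)$ and $t$, for $1\le t<m$. Just after a point is shrunk at step $t$, its leverage is at least
\begin{equation}\label{eq:shrunk}
\Big(1-\frac1{8K}\Big)^2\tau^{(t)}\ge\tau^{(t)}-\frac\tau{2K},
\end{equation}
since $H$ has decreased. By (M), its leverage does not decrease while other weights are lowered. At $\ba^{(p(t))}$ its leverage was at most $\tau^{(p(t))}=\tau^{(t)}-\tau/K$. So, from $\ba^{(p(t))}$ to $\ba^{(t)}$, every shrunk point gains at least $\tau/(2K)$ in leverage. Each of the $t-p(t)$ removed points loses at most $2\tau$, and no other point loses any. The total leverage does not increase, so at most $4K(t-p(t))$ points are shrunk. Lemma~\ref{lem:charge} now gives
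\[
\sum_jc_j^{(t)}\le4\tau(4K+1)(t-p(t))\le20K\tau\,(t-p(t)).
\]
For each $k\in\{0,\dots,K-1\}$, at most $t/2^k$ integers $s\in[1,t]$ have $s-p(s)=2^k$. Hence
\begin{equation}\label{eq:total}
\sum_{s=1}^t\sum_jc_j^{(s)}\le20K^2\tau\,t\qquad\text{for }t<m.
\end{equation}

Suppose that $t\le m$ points have been removed and the round is not over. Each pruned point accounts for more than $40K^2\tau$ of the charges of steps $1,\dots,t-1$. By \eqref{eq:total}, at most $t/2$ points were pruned. Thus $t\le t/2+\lceil m/4\rceil-1$, which gives $t<m/2$.

Finally, $\ba^{(t)}$ is obtained from the indicator vector of $P$ by lowering weights along $\anc(t)$. By \eqref{eq:shrunk}, which also holds at step $0$, and by (M), every point with $0<a_j^{(t)}<1$ has leverage at least $\tau/2$. There are at most $2\bar d/\tau=m/4$ such points, whereas more than $m/2$ points are active.
\end{proof}

\begin{lemma}\label{lem:budget}
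For every $j$, the sum of $c_j^{(s)}$ over the steps $s$ released in round $m$ is at most $45K^2\tau_m$.
\end{lemma}
\begin{proof}
The charges of $j\notin P$ vanish, so let $j\in P$. We have $c_j^{(0)}\le\tau_m$. At the last exploration step at which $j$ is active, the pruning test was negative. Hence the steps $s\ge1$ released while $j$ is active contribute at most $40K^2\tau_m$.

Suppose that $j$ is removed at step $t_j$, and that $s\ge1$ is released at a step $t>t_j$. If $c_j^{(s)}\ne0$, then $j$ was active at step $p(s)$, so $p(s)\le t_j$. Write $s-p(s)=2^k$. Then $s$ is an odd multiple of $2^k$, and $s\in\anc(t)$ implies $t<s+2^k$. Therefore $t_j\in[s-2^k,s+2^k)$. For a given $k$ these intervals are disjoint, so there are at most $K$ such steps $s$. Each contributes at most $4\tau_m$, by Lemmas~\ref{lem:charge} and~\ref{lem:round}. The total is at most $(1+40K^2+4K)\tau_m\le45K^2\tau_m$.
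\end{proof}

\paragraph{Prediction.} For $2\le n\le\ell$, let $g_n(\x)$ be the pseudo-label that Algorithm~\ref{alg} gives to the last point of the input
\[
(\x_1,y_1),\dots,(\x_{n-1},y_{n-1}),(\x,0).
\]
Our classifier $\widehat g$ draws $n$ uniformly from $N=\{n\in\mathbb Z:\ell/2<n\le\ell\}$ and returns $g_n(\x)$.

\paragraph{Running time.} A point is shrunk only when $a_j^2\bar dB^2/\lambda>\tau_m\ge1/n$. So every nonzero weight is a power of $1-1/(8K)$ with exponent $O(K\log(n\bar dB^2/\lambda))$, which is polynomial in $\ell$, $d$ and $b$. This bounds both the number of shrinking operations and the bit length of all matrices and linear programs. The algorithm uses a Gaussian vector only after rounding it. Its mean and covariance are rational, and its coordinates have variances between $2^{-\poly}$ and $2^{\poly}$. Computing it to polynomially many bits therefore samples the rounded vector within total variation distance $1/(5\ell^2)$, and the same accuracy is available for the draws of \textsc{Explore} and the initial choices of $n$ and of the order. There are $O(\ell)$ draws in all. Thus $\widehat g$ can be implemented with polynomially many fair bits, in polynomial time, at the cost of $O(1/\ell)$ in its error. Our bounds absorb this term, so we analyze exact draws from now on.

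\section{Corruption Noise Modeling and Generalization Guarantees}
\label{sec4}

We first show that one label has little effect on the run of the algorithm. We use this twice: to prove that the effective noise stays close to $\et$, and to compare the treatment of a labeled point with that of an unlabeled one. Put
\[
\eps_m=\sigma_m\sqrt{\alpha_m},\qquad\xi_m=\sqrt{\alpha_m}/\sigma_m.
\]
The sequence $\xi_m$ is nonincreasing in $m$, and
\begin{equation}\label{eq:params}
\xi_m\le1,\qquad\et\xi_m\le\eps_m,\qquad\eps_m\xi_m=\alpha_m,\qquad\frac8n\le\alpha_m\le\eps_m\le\sqrt{\nu\alpha_m}+\alpha_m.
\end{equation}
The \emph{transcript} consists of the random order, the released vectors and the outputs of \textsc{Explore}. With the points fixed, it determines all active sets, weights and charges. We write $\E_\y$ and $\Prob_\y$ for the randomness of a run on the labels $\y$.

\begin{lemma}\label{lem:stable}
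Let $\y,\y'\in\{-1,0,1\}^n$ differ in at most one coordinate, and let $G$ be a $[0,1]$-valued function of the transcript up to the end of round $m$. Then
\[
\E_\y[G]\le e^{\xi_m}\E_{\y'}[G]+e^{-L}.
\]
\end{lemma}
\begin{proof}
Let $j$ be the coordinate in question. Given the transcript so far, an output of \textsc{Explore} has the same law under $\y$ and $\y'$. A release $\br^{(s)}$ in round $m'$ is Gaussian under both, with the same covariance $\Sigma=\sigma_{m'}^2H(\ba^{(s)})^{-1}$. Let $\bm\mu$ be $\Sigma^{-1/2}$ times the mean under $\y$ minus the mean under $\y'$. By the definition of the charges,
\[
\|\bm\mu\|_2^2=(y_j-y_j')^2c_j^{(s)}/\sigma_{m'}^2.
\]
Number the releases up to the end of round $m$ by $k$. Lemma~\ref{lem:budget} and \eqref{eq:rounds} show that every transcript satisfies
\[
\sum_k\|\bm\mu_k\|_2^2\le\sum_{m'\in M,\ m'\ge m}\frac{180K^2\tau_{m'}}{\sigma_{m'}^2}\le4K\cdot\frac{180\,\xi_m^2}{3000KL}\le\kappa:=\frac{\xi_m^2}{4L}.
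\]
The log-likelihood ratio of $\Prob_\y$ to $\Prob_{\y'}$ on this part of the transcript is
\[
\Lambda=\sum_k\Big(\langle\bm\mu_k,\bm\gamma_k\rangle+\tfrac12\|\bm\mu_k\|_2^2\Big).
\]
Here $\bm\mu_k$ is determined by the past, and under $\Prob_\y$ the vector $\bm\gamma_k$ is standard Gaussian given the past. For $\rho>0$, the variable $\exp\big(\sum_k(\rho\langle\bm\mu_k,\bm\gamma_k\rangle-\rho^2\|\bm\mu_k\|_2^2/2)\big)$ has mean $1$. Markov's inequality with $\rho=\sqrt{2L/\kappa}$ gives $\Prob_\y[\Lambda>\sqrt{2\kappa L}+\kappa/2]\le e^{-L}$. As $\sqrt{2\kappa L}+\kappa/2\le\xi_m$, we conclude that
\[
\E_\y[G]\le\E_\y[G\one_{\Lambda\le\xi_m}]+e^{-L}\le e^{\xi_m}\E_{\y'}[G]+e^{-L}.\qedhere
\]
\end{proof}

A run has exactly $n$ exploration steps, and the round that contains the $k$-th of them depends only on $n$ and $k$.

\begin{claim}\label{cl:noise}
Fix the points and draw their labels independently as in Definition~\ref{def:massart}. Let $F$ be the effective noise at the $k$-th exploration step, and let $m$ be its round. Then, over the labels and the run,
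\[
\Prob[F\ge\et+4\eps_m]\le n^2e^{-L}.
\]
\end{claim}
\begin{proof}
Let $I_j=\one_{y_j\ne f_j}$, so that $F=\sum_jq_jI_j$. The vector $(q_j)$ is a function of the transcript. By Lemma~\ref{lem:round} and Claim~\ref{cl:spread}, $q_j\le4\tau_m$. Set
\[
F_0=\et+3\eps_m,\qquad\psi(v)=\min\big\{1,\ \exp\big(L(v-F_0-\eps_m)/\eps_m\big)\big\}.
\]
Fix $j$ and all labels other than $y_j$. Then $G_j=q_j\,\psi\big(q_j+\sum_{i\ne j}q_iI_i\big)$ is a $[0,1]$-valued function of the transcript, and it equals $q_j\psi(F)$ when $I_j=1$. By Lemma~\ref{lem:stable}, its expectation in the run with $I_j=1$ is at most $e^{\xi_m}$ times its expectation in the run with either value of $I_j$, plus $e^{-L}$. Since $I_j$ is independent of the other labels and has mean at most $\et$, averaging gives
\[
\E[I_jq_j\psi(F)]\le\et e^{\xi_m}\E[G_j]+e^{-L}.
\]
The function $\log\psi$ is $(L/\eps_m)$-Lipschitz, and $4\tau_mL/\eps_m\le\alpha_m/(4\eps_m)=\xi_m/4$. So $G_j\le e^{\xi_m/4}q_j\psi(F)$. Also $\et e^{5\xi_m/4}\le\et(1+3\xi_m)\le F_0$ by \eqref{eq:params}. Summing over $j$ and using $\sum_jq_j=1$, we obtain
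\[
\E[(F-F_0)\psi(F)]\le ne^{-L}.
\]
The variable $(F-F_0)\psi(F)$ is at least $\eps_m$ when $F\ge F_0+\eps_m$, is nonnegative when $F\ge F_0$, and is at least $-F_0e^{-L}$ otherwise. Therefore
\[
\Prob[F\ge F_0+\eps_m]\le\frac{n+F_0}{\eps_m}e^{-L}\le\Big(\frac{n(n+1)}8+3\Big)e^{-L}\le n^2e^{-L}.\qedhere
\]
\end{proof}

The removal of examples thus preserves the noise bound in the one sense that Lemma~\ref{lem:explore} requires. This leads to our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\Dist=\mathcal O(f,\Dist_\x,\eta)$, where $f$ is any halfspace in dimension $d$, $\Dist_\x$ is any marginal distribution, and $\eta(\x)\le\et\le\nu\le1/2$. Let $\Sl$ be an i.i.d.\ sample of size $\ell\ge2$ from $\Dist$. The randomized classifier $\widehat g$ can be evaluated in time polynomial in $\ell$, $d$, $\log(1/\delta)$ and the bit length of the input, and with probability at least $1-\delta$ over $\Sl$,
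\[
\err(\widehat g)\le\et+C\big(\sqrt{\nu\Delta}+\Delta\big),\qquad\text{where }\Delta=\frac{d\,\log^4(\ell)\,\log(\ell/\delta)}\ell.
\]
In particular, for $\eps\in(0,1/2)$, error $\et+\eps$ is reached with
\[
\ell=O\Big(\frac{d(\nu+\eps)}{\eps^2}\log^5\frac d{\eps\delta}\Big).
\]
\end{theorem}

The proof rests on a leave-one-out bound. For the first $n$ examples of $\Sl$, let $\y^{-i}$ be their label vector with $y_i$ replaced by $0$, and let
\[
\loo_n=\frac1n\sum_{i=1}^n\Prob_{\y^{-i}}[\widetilde y_i\ne y_i].
\]

\begin{lemma}\label{lem:loo}
For any fixed points $\x_1,\dots,\x_n$, with probability at least $1-9n^3e^{-L}$ over their labels,
\[
\loo_n\le\et+160\sqrt{\nu\alpha_n}+80K\alpha_n+\frac4n.
\]
\end{lemma}
\begin{proof}
We begin with the run on the full label vector $\y$. Given the past, the noise of a release in round $m$ makes $\langle\bm\zeta^{(s)},a_j^{(s)}\bar\x_j\rangle$ a centered Gaussian of variance $\sigma_m^2\omega_j(\ba^{(s)})\le2\sigma_m^2\tau_m$. Its absolute value exceeds $2\sigma_m\sqrt{\tau_mL}$ with probability at most $2e^{-L}$. There are at most $4n$ releases by \eqref{eq:rounds}. So, except with probability $8n^2e^{-L}$, this happens for no release and no $j$.

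Assume this event, and consider an exploration step $t$ of round $m$. The increments of $\bth$ along $\anc(t)$ sum to $\bth(\ba^{(t)})$. The path has at most $2K$ elements, and $a_j^{(t)}\le a_j^{(s)}$ for each $s$ on it. Rounding contributes at most $1/n$, so for all $j$,
\begin{equation}\label{eq:acc}
\big|\langle\widehat\bth-\bth(\ba^{(t)}),a_j^{(t)}\bar\x_j\rangle\big|\le4K\sigma_m\sqrt{\tau_mL}+\frac1n\le\eps_m.
\end{equation}

Call an exploration step of round $m$ \emph{bad} if \eqref{eq:acc} fails for some $j$ or if $F\ge\et+4\eps_m$. Given $\y$, this is decided before \textsc{Explore} makes its draw. Let $\varphi_m(\y)$ be the expected number of bad steps in round $m$. By Claim~\ref{cl:noise} and the previous paragraphs, $\sum_m\varphi_m(\y)$ has mean at most $9n^3e^{-L}$ over the labels. By Markov's inequality, $\sum_m\varphi_m(\y)\le1$ with the probability stated in the lemma. Fix such a $\y$.

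Let $E_{i,m}$ be the event that point $i$ receives the pseudo-label $-y_i$ in round $m$. Lemma~\ref{lem:explore} applies to every step that is not bad, and gives
\[
\sum_i\Prob_\y[E_{i,m}]\le\lceil m/4\rceil(\et+6\eps_m)+\varphi_m(\y).
\]
As $\y$ is fixed, $E_{i,m}$ depends only on the transcript up to the end of round $m$. Lemma~\ref{lem:stable} yields $\Prob_{\y^{-i}}[E_{i,m}]\le e^{\xi_m}\Prob_\y[E_{i,m}]+e^{-L}$. By \eqref{eq:params}, $e^{\xi_m}\le1+2\xi_m\le3$ and $e^{\xi_m}(\et+6\eps_m)\le\et+20\eps_m$. Summing over $i$ and $m$, and using $\sum_m\lceil m/4\rceil=n$,
\[
n\loo_n\le n\et+20\sum_{m\in M}m\eps_m+3+n^2e^{-L}.
\]
We have $n^2e^{-L}\le1$. Since $m\alpha_m=n\alpha_n$, \eqref{eq:rounds} and \eqref{eq:params} give $\sum_mm\eps_m\le8n\sqrt{\nu\alpha_n}+4Kn\alpha_n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time was established in Section~\ref{sec3}. For $n\in N$ we have $K\alpha_n=O(\Delta)$. By Lemma~\ref{lem:loo} and a union bound, with probability at least $1-9\ell^4e^{-L}\ge1-\delta/3$,
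\begin{equation}\label{eq:allloo}
\loo_n\le\bar e:=\et+C_1\big(\sqrt{\nu\Delta}+\Delta\big)\qquad\text{for all }n\in N.
\end{equation}
Here $C_1$ is an absolute constant, which we take large enough that $\bar e\ge L/|N|$.

We now apply the forward and reverse martingale argument of \citet{ACSZ23}. A variable $V\in[0,1]$ with mean $\mu$ satisfies $\E[e^{\rho V}]\le\exp((e^\rho-1)\mu)$ for all real $\rho$. Consider an adapted sequence $V_k\in[0,1]$ with conditional means $\mu_k$, and $\rho\in(0,1]$. Using this bound at $\rho$ and at $-\rho$, together with $e^\rho-1\le\rho(1+\rho)$ and $1-e^{-\rho}\ge\rho/(1+\rho)$, Markov's inequality shows that each of
\begin{equation}\label{eq:mart}
\sum V_k\le(1+\rho)\sum\mu_k+\frac L\rho,\qquad\sum\mu_k\le(1+\rho)\Big(\sum V_k+\frac L\rho\Big)
\end{equation}
fails with probability at most $e^{-L}\le\delta/3$.

Let $V_n$ be the probability, over the coins of the algorithm, that $g_n(\x_n)\ne y_n$. Its mean given the first $n-1$ examples is $\err(g_n)$. We apply the second inequality of \eqref{eq:mart} with $n\in N$ in increasing order.

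Next, let $\mathcal G_n$ be generated by the multiset of the first $n$ examples and by the examples $n+1,\dots,\ell$. Then $\mathcal G_n\subseteq\mathcal G_{n-1}$. Because the algorithm orders its input at random, $V_n$ is symmetric in the first $n-1$ examples, and so it is $\mathcal G_{n-1}$-measurable. By exchangeability, $\E[V_n\mid\mathcal G_n]=\loo_n$. We apply the first inequality of \eqref{eq:mart} with $n\in N$ in decreasing order.

Take $\rho=\sqrt{L/(|N|\bar e)}\le1$ in both. Together with \eqref{eq:allloo}, they give, with probability at least $1-\delta$,
\[
\err(\widehat g)=\frac1{|N|}\sum_{n\in N}\err(g_n)\le(1+\rho)^2\bar e+\frac{2(1+\rho)L}{\rho|N|}\le\bar e+7\sqrt{\frac{\bar eL}{|N|}}.
\]
Since $\bar e=O(\nu+\Delta)$ and $L/|N|=O(\Delta)$, the error bound follows. The stated sample size makes $\Delta$ a sufficiently small constant multiple of $\eps^2/(\nu+\eps)$.
\end{proof}

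\citet{HALD21} also ask that the final classifier be no worse than the initial supervised one. A standard validation step provides this up to $\eps$, and removes the randomness from the predictions.

\begin{theorem}\label{thm:safe}
In the setting of Theorem~\ref{thm:main}, let $h_0$ be any deterministic polynomial-time classifier built from $\Sl$ and, possibly, from unlabeled data. With $O\big(d(\nu+\eps)\eps^{-2}\log^5(d/(\eps\delta))\big)$ labeled examples in total, one can construct in polynomial time a deterministic polynomial-time classifier $h$ such that, with probability at least $1-\delta$,
\[
\err(h)\le\min\{\et,\ \err(h_0)\}+\eps.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, $\err(\widehat g)\le\et+\eps$ with probability at least $1-\delta$. Drawing the random bits of $\widehat g$ once and fixing them gives a deterministic classifier. By Markov's inequality, its error exceeds $\et+2\eps$ with probability at most $(\et+\eps)/(\et+2\eps)\le1-\eps/2$. Take as candidates $h_0$ and $J=\lceil(2/\eps)\log(1/\delta)\rceil$ independent classifiers of this kind. With probability at least $1-2\delta$, the least error $e^*$ of a candidate is at most $\min\{\et+2\eps,\err(h_0)\}$.

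Let $h$ be the candidate with the fewest mistakes on $v$ fresh examples. By the multiplicative Chernoff bounds, the best candidate has empirical error below $e^*+\eps/2$, and every candidate of error above $e^*+\eps$ has empirical error above $e^*+\eps/2$, except with probability $(J+1)\exp(-\Omega(v\eps^2/(e^*+\eps)))$. This is at most $\delta$ for some $v=O((\nu+\eps)\eps^{-2}\log(J/\delta))$, and then $\err(h)\le e^*+\eps$. Replacing $(\eps,\delta)$ by $(\eps/3,\delta/3)$ gives the statement.
\end{proof}

\section{Comparison with Earlier Bounds}
\label{sec5}

Our results are theoretical. We report no experiments and have not optimized constants or logarithms. Table~\ref{tab} lists sample sizes of polynomial-time learners that reach error $\et+\eps$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Reference & Margin & Proper & Examples\\
\midrule
\citet{DGT19} & none & no & $\poly(d,b,1/\eps)$\\
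\citet{CKMY20} & none & yes & $\poly(d,b,1/\eps)$\\
\citet{DKT21,DTK23} & none & no & $\poly(d,1/\eps)$\\
\citet{DZ24} & $\gamma$ & yes & $\widetilde O(1/(\gamma^2\eps^2))$\\
\citet{CKST24} & $\gamma$ & yes & $\widetilde O(1/(\gamma^2\eps^2))$\\
\midrule
Theorem~\ref{thm:main}, $\et$ unknown & none & no & $\widetilde O(d/\eps^2)$\\
Theorem~\ref{thm:main}, $\et$ known & none & no & $\widetilde O(d(\et+\eps)/\eps^2)$\\
\bottomrule
\end{tabular}
\caption{Efficient learning of halfspaces under Massart noise.}\label{tab}
\end{table}

\paragraph{Lower bounds.} Noiseless labels are allowed by Definition~\ref{def:massart}. So when $\et+\eps$ is below a small constant, every learner needs $\Omega(d/(\et+\eps))$ examples \citep{EHKV89}. Our dependence on $d$ is therefore optimal up to logarithms, and so is the whole bound when $\nu=O(\eps)$. For constant $\et$, \citet{DDKWZ23} give statistical query evidence that efficient algorithms need a quadratic dependence on $1/\eps$. These results do not show that the product $d/\eps^2$ is necessary.

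\paragraph{Large margin.} Suppose that the points lie in the unit ball and that $f(\x)\langle\w_f,\x\rangle\ge\gamma$ for a unit vector $\w_f$. Let $Q$ be a $d'\times d$ matrix of independent random signs. For a fixed $\x$, the probability that $|\langle Q\w_f,Q\x\rangle/d'-\langle\w_f,\x\rangle|\ge\gamma$ is at most $4e^{-\Omega(\gamma^2d')}$ \citep{AV99}. With $d'=O(\gamma^{-2}\log(\ell/\delta))$, the pairs $(Q\x_i,f(\x_i))_{i\le\ell}$ are thus linearly separable with probability at least $1-\delta$. The proof of Theorem~\ref{thm:main} uses that $f$ is a halfspace only through the separability of the sample, in Claim~\ref{cl:sep}. Running the algorithm on the projected points therefore reaches error $\et+\eps$, with probability at least $1-2\delta$, from $\widetilde O((\nu+\eps)/(\gamma^2\eps^2))$ examples. Up to logarithms, this matches the margin bounds of Table~\ref{tab} and improves them for small noise rates, although with a non-proper classifier.

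\section{Conclusion}
\label{sec6}

We have shown that halfspaces with Massart noise can be learned to error $\et+\eps$ in polynomial time from $\widetilde O(d/\eps^2)$ examples, for every marginal distribution and with no additional unlabeled data. Graded leverage thresholds keep the average influence of a label small, and pruning keeps every individual influence small. One sample can then support all exploration steps. Our classifier reruns the algorithm for each prediction. Whether the same sample size can be attained efficiently by a single halfspace, or by a short explicit list of halfspaces, remains open.

\end{document}
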